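\documentclass{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\begin{document}

\title{Identification of noisy oscillators from a few distant observations: the efficiency of quasi-maximum likelihood and the best attainable accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies drift estimation for a $d$-dimensional diffusion with a small, known noise level $\eps$ near a stable hyperbolic limit cycle. The process is completely observed at $n$ randomly spaced times, about $\eps^{-\kappa}$ apart, with $0<\kappa<2$. The drift is analytic, the model satisfies nondegeneracy and moment conditions, the parameter ranges over a small fixed ball, and $n$ exceeds an explicit bound. A closed-form density is shown to approximate the transition law in total variation, and it yields an efficient estimator. The Gaussian quasi-maximum likelihood estimator with \emph{exact} conditional moments is also efficient when $\kappa<1$, but then descends a staircase with steps at $\kappa=1,4/3,3/2,\dots$. Between the steps, its efficiency for the frequency, as $\eps\to0$ and then $n\to\infty$, is the $j$-th term of the sequence $1,\ 3/5,\ 2/9,\ 10/159,\dots$, where $j=\min\{d,\lfloor 2/(2-\kappa)\rfloor\}$. This sequence does not depend on the equation and decays exponentially. When $j=d$, the other parameters are estimated at a suboptimal rate. Finally, if the gaps may be chosen sequentially between $\ln^2(1/\eps)$ and a large fixed power of $1/\eps$, the best accuracy for the frequency from $n$ observations is $\eps^{2-2^{-n}+o(1)}$.
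\end{abstract}

\section{Introduction}

The likelihood of a discretely observed nonlinear stochastic differential equation (SDE) is rarely available. A common substitute is the likelihood of a Gaussian chain with the same conditional means and variances. The resulting quasi-maximum likelihood (QML) estimator is consistent and asymptotically normal under standard conditions (Bollerslev \& Wooldridge 1992). Much work has therefore gone into computing these two moments, by one-step expansions (Kessler 1997, Shoji \& Ozaki 1998) or from the Kolmogorov equation (H\"o\"ok \& Lindstr\"om 2016).

Jimenez (2012) proposed to refine the time grid between observations, so that the approximate estimator tends to the exact QML estimator. His aim was to identify nonlinear systems from a few widely separated observations, and his two nonlinear test equations are noisy van der Pol oscillators. That aim raises two questions which numerical convergence does not answer. Is the exact QML estimator a good target when the observations are far apart? And how accurately can an oscillator be identified from a few such observations, by any method?

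With few observations, the natural asymptotic parameter is the noise level $\eps$. On a bounded time interval, Gaussian contrasts are well understood as $\eps\to0$ (S{\o}rensen \& Uchida 2003, Guy et al.\ 2014), and they are widely used through the linear noise approximation (Fearnhead et al.\ 2014). Over long intervals the phase of an oscillator diffuses, on the time scale $\eps^{-2}$ (Giacomin et al.\ 2018). The transition law then bends along the cycle. This is known to spoil the linear noise approximation, and corrections based on moving frames or on the phase have been developed (Boland et al.\ 2008, Minas \& Rand 2017). These works do not determine the efficiency of the exact QML estimator, whose moments contain no approximation error.

In this paper both questions are answered for small noise near a stable hyperbolic limit cycle, under the assumptions of Section 2. The gaps are random and of order $\Delta=\eps^{-\kappa}$, $0<\kappa<2$, and the noise may be multiplicative and degenerate. First, the transition law is proved to be asymptotically Gaussian, in total variation, in phase and amplitude coordinates. This gives the limit experiment and an efficient estimator whose contrast needs no integration between observations. Second, the exact QML contrast is shown to converge to a polynomial loss built from Hermite polynomials, whose degree jumps at the critical exponents $\kappa=2-2/j$, $j=2,\dots,d$. Away from these exponents, as $\eps\to0$ and then $n\to\infty$, the efficiency for the frequency takes the universal values $1,3/5,2/9,\dots$. For a planar oscillator with $\kappa>1$ it is $3/5$, and any other drift parameters have error of order $\eps^2\Delta$ instead of $\eps$. Third, the best exponent of accuracy for the frequency from $n$ observations is found to be $2-2^{-n}$, among all sequential designs with gaps between $\ln^2(1/\eps)$ and a large fixed power of $1/\eps$.

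Section 2 contains the notation and assumptions. Section 3 defines the new estimator and compares it with the exact QML estimator. Section 4 treats the choice of the observation times, and Section 5 checks the assumptions for some test equations.

\section{Notation and preliminaries}

Let $d\ge2$ and consider the SDE
\begin{equation}\label{sde}
dx(t)=f(x(t);\theta)\,dt+\eps\,G(x(t);\theta)\,dw(t)
\end{equation}
in $\R^d$, where $w$ is a standard Wiener process, $\theta\in\Theta\subset\R^p$, and $\eps\in(0,1]$ is known. The process starts from a fixed point $z_0$ at $t_0=0$. The data are $z_k=x(t_k)$, $k=1,\dots,n$, generated with an interior point $\theta_0$ of $\Theta$. Put $\Delta_k=t_k-t_{k-1}$. Let $\mu_k(\theta)$ and $\Sigma_k(\theta)$ be the exact mean and variance of $x(t_k)$ given $x(t_{k-1})=z_{k-1}$. The \emph{exact QML estimator} $\widehat\theta$ is any measurable global minimizer over $\Theta$ of
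\begin{equation}\label{qml}
U(\theta)=\sum_{k=1}^n\Big\{\ln\det\Sigma_k+(z_k-\mu_k)^\intercal\Sigma_k^{-1}(z_k-\mu_k)\Big\}.
\end{equation}

The following conditions are assumed throughout, for some value $\theta_*$.
\begin{itemize}
\item[(A1)] $f$ is real analytic and $G$ is smooth in $(x,\theta)$. The equation $\dot x=f(x;\theta_*)$ has a periodic orbit whose $d-1$ nontrivial Floquet multipliers have modulus less than one.
\item[(A2)] The linear SDE $dy=\partial_xf\,y\,dt+G\,dw$ along this orbit, started at $0$, has a positive definite variance after one period.
\item[(A3)] Solutions of (\ref{sde}) do not explode, and $E|x(t)|^4\le C(1+t)^C$ uniformly in $\eps$, in $\theta$ near $\theta_*$, and in $x(0)$ in bounded sets.
\end{itemize}
By (A1), the orbit continues analytically to orbits $\Gamma_\theta$ with angular frequency $\omega(\theta)$. They have $2\pi$-periodic parametrizations $\gamma_\theta(\varphi)$ with $\omega\gamma_\theta'=f(\gamma_\theta;\theta)$.
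\begin{itemize}
\item[(A4)] At $\theta_*$, the orbit lies in no hyperplane, $\nabla\omega\ne0$, and for each $e\in\R^p\setminus\{0\}$ the function $\det(\gamma',\dots,\gamma^{(d-1)},\partial_\theta\gamma\,e)$ of $\varphi$ is not identically zero.
\end{itemize}
For $d=2$, the last condition says that every change of the parameter moves the orbit to first order. Since $\nabla\omega\neq0$, the parameter can be written as $\theta=(\omega,\vartheta)$, with \emph{shape parameters} $\vartheta\in\R^{p-1}$. The set $\Theta$ is a closed ball around $\theta_*$. Its radius is small, but depends only on $f$ and $G$.

Near $\Gamma_\theta$ there is an asymptotic phase $\Phi_\theta$, with values in $\R/2\pi\mathbb Z$ and smooth in $(x,\theta)$, such that $\Phi_\theta(\gamma_\theta(\varphi))=\varphi$ and $\nabla\Phi_\theta\cdot f=\omega$ (Guckenheimer 1975, Hirsch et al.\ 1977). A closed curve in $\R^d$ has a trivial normal bundle. Hence $\Phi_\theta$ can be completed to smooth coordinates $(\varphi,r)=(\Phi_\theta,R_\theta)$, where the \emph{amplitude} $R_\theta\in\R^{d-1}$ vanishes on $\Gamma_\theta$. By It\^o's formula,
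\begin{equation}\label{pa}
d\varphi=(\omega+\eps^2\beta_1)\,dt+\eps Z\,dw,\qquad dr=(g+\eps^2\beta_2)\,dt+\eps B\,dw,
\end{equation}
with smooth coefficients depending on $(\varphi,r,\theta)$, and $g(\varphi,0)=0$. Put $A(\varphi)=\partial_rg(\varphi,0)$. After multiplying $R_\theta$ by the square root of the periodic solution $Y$ of $\omega Y'+A^\intercal Y+YA=-I$, it can be assumed that $y^\intercal Ay\le-3\lambda|y|^2$ for some $\lambda>0$.

Take a cutoff $0\le\chi(r)\le1$ with small support, equal to one for $|r|\le r_0$, and with $|r||\nabla\chi|$ small. Replace $g$ by $\chi g-3\lambda(1-\chi)r$, and multiply $\beta_1,\beta_2,Z,B$ by $\chi$. This \emph{extended system} is defined on $\R\times\R^{d-1}$. Its coefficients have bounded derivatives, and
\begin{equation}\label{diss}
y^\intercal\partial_rg\,y\le-\lambda|y|^2,\qquad|\partial_\varphi g|\le C\min(|r|,1).
\end{equation}
Since $\Theta$ is small, there is a bounded open set $\cN$ with $\Gamma_\theta\subset\cN\subset\{|R_\theta|<r_0/2\}$ for all $\theta\in\Theta$. It is assumed that $z_0\in\cN$.

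Let $T_\theta(\varphi)=\partial x/\partial r$ at $(\varphi,0)$. Define the phase diffusion constant $D_\theta$ and the periodic matrix $V_\theta(\varphi)$ by
\[
D=\frac1{2\pi}\int_0^{2\pi}|Z(\varphi,0)|^2d\varphi,\qquad\omega V'=AV+VA^\intercal+BB^\intercal(\varphi,0).
\]
By (A2), $D>0$ and $V$ is positive definite. The subscript $\theta$ is omitted when it is clear, and the subscript $0$ stands for $\theta_0$.

In Section 3 the sampling scheme is as follows.
\begin{itemize}
\item[(S)] $\Delta_k=\Delta\tau_k$, where $\Delta=\eps^{-\kappa}$ and $0<\kappa<2$. The $\tau_k$ are observed, independent of $w$, and i.i.d.\ with a bounded density on $[1,2]$. The number $n>\max\{p,2\kappa/(2-\kappa)\}$ is fixed as $\eps\to0$.
\end{itemize}
Random gaps are a classical protection against aliasing (Shapiro \& Silverman 1960). Write $\delta=\eps\sqrt\Delta$ and $\ell=\ln^2(1/\eps)$, and let $[\varphi]$ be the representative of $\varphi$ in $(-\pi,\pi]$.

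Finally, $H_i$ is the monic Hermite polynomial of degree $i$ for the law $N(0,1)$, and
\[
h_i=H_i/\sqrt{i!},\qquad K_j=h_1^2+\dots+h_j^2 .
\]
Thus $K_1(s)=s^2$ and $K_2(s)=(s^4+1)/2$.

\section{Phase--amplitude and exact quasi-maximum likelihood estimators}

For $x\in\cN$, a gap $t$ and a predicted phase $\psi$, put
\begin{align*}
Q_\theta(t,\psi;x)&=\frac{[\Phi_\theta(x)-\psi]^2}{\eps^2D_\theta t}+\frac{R_\theta(x)^\intercal V_\theta(\Phi_\theta(x))^{-1}R_\theta(x)}{\eps^2},\\
q_\theta(t,\psi;x)&=\frac{|\det\partial_x(\Phi_\theta,R_\theta)|\ \exp(-Q_\theta(t,\psi;x)/2)}{(2\pi)^{d/2}\eps^d\,(D_\theta t\det V_\theta(\Phi_\theta(x)))^{1/2}},
\end{align*}
and set $q_\theta=0$ outside $\cN$. This is a subprobability density in $x$.

\begin{definition}
The phase--amplitude estimator $\widetilde\theta=(\widetilde\omega,\widetilde\vartheta)$ is any measurable global minimizer over $\Theta$ of
\[
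\widetilde U(\theta)=\sum_{k=1}^nQ_\theta\big(\Delta_k,\Phi_\theta(z_{k-1})+\omega\Delta_k;z_k\big).
\]
\end{definition}

Both estimators are defined arbitrarily if some $z_k\notin\cN$. The functions in $\widetilde U$ do not depend on the length of the gaps, and its minimizer does not depend on $\eps$. The next theorem justifies the definition.

\begin{theorem}\label{law}
Let $x(0)=z$, and fix $0<\kappa<2$ and $\kappa'>0$. As $\eps\to0$, the following statements hold uniformly in $\theta\in\Theta$, $z\in\cN$ and $t$.
\begin{itemize}
\item[(a)] For $\ell\le t\le\eps^{-\kappa'}$, $P(x(t)\in\cN)\to1$.
\item[(b)] For $\ell\le t\le2\eps^{-\kappa}$ and $\psi=\Phi_\theta(z)+\omega t$, the total variation distance between the law of $x(t)$ and $q_\theta(t,\psi;x)dx$ tends to zero.
\item[(c)] For $t$ and $\psi$ as in (b), put $\eta=\eps\sqrt t+t^{-1/2}$. There are random variables $(S,\rho)\sim N(0,\diag(1,V_\theta(\psi)))$ and $S^*$ such that $S^*-S=O(\eta)$ in every $L^\nu$, $\nu<\infty$, and
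\begin{equation}\label{repr}
x(t)=\gamma_\theta\big(\psi+\eps\sqrt{D_\theta t}\,S^*\big)+\eps T_\theta(\psi)\rho+O(\eps\eta)\quad\text{in }L^2 .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
In this proof $\delta=\eps\sqrt t$, and $\|\cdot\|$ is the $L^\nu$ norm for an arbitrary finite $\nu\ge2$. Products are estimated by H\"older's inequality.

\emph{Step 1: localization.} By (\ref{diss}), for a small $a>0$ the generator of the extended system maps $\exp(a|r|^2/\eps^2)$ to a function bounded above by a constant. The probability that $|r|$ reaches $r_0$ before time $t$ is therefore at most $(e^{ar_0^2/4\eps^2}+Ct)e^{-ar_0^2/\eps^2}$. This is smaller than any power of $\eps$. By (A3) and the Cauchy--Schwarz inequality, this event is also negligible in (\ref{repr}). It suffices to study the extended system.

Suppose $dy=(F^0+F^1)ds+F^2dw$ with $y\cdot F^0\le-\lambda|y|^2$. It\^o's formula gives $\frac d{ds}\|y\|^2\le-\lambda\|y\|^2+C(\|F^1\|^2+\|F^2\|^2)$, so that
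\begin{equation}\label{gron}
\|y_s\|\le e^{-\lambda(s-s_0)/2}\|y_{s_0}\|+C\sup_{[s_0,s]}(\|F^1\|+\|F^2\|).
\end{equation}
In particular $\|r_s\|\le C(\eps+e^{-\lambda s/2})$, which proves (a). Note that $e^{-\lambda t/8}\le\eps^2$ for small $\eps$, because $t\ge\ell$.

\emph{Step 2: linearization.} Let $\bar\varphi_s=\Phi_\theta(z)+\omega s$. A bar on a coefficient means evaluation at $(\bar\varphi_s,0)$. Let $\Psi_s$ be the propagator of $\dot y=\bar Ay$ from time $s$ to time $t$, and put
\[
M_s=\begin{pmatrix}(Dt)^{-1/2}\bar Z_s\\ \Psi_s\bar B_s\end{pmatrix},\qquad\xi=\int_0^tM_s\,dw_s .
\]
The Gaussian vector $\xi$ has variance $C_0=\diag(1,V(\psi))+O(t^{-1/2})$. Let $k_s=M_s^\intercal C_0^{-1}$. Then $|k_s|\le C$ and $\int_0^t|k_s|ds\le C\sqrt t$. Replacing $dw$ by $dw+k_su\,ds$, with $u\in\R^d$, turns $\xi$ into $\xi+u$. Let $(\varphi,r)$ solve the extended system with this shifted noise, and set
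\[
F(u)=\big((\varphi_t-\bar\varphi_t)/(\delta\sqrt D),\ r_t/\eps\big).
\]
The solution has a version that is smooth in the parameter $u$ (Kunita 1990). The claim is that, uniformly for $u$ in bounded sets,
\begin{equation}\label{sob}
\|F(u)-\xi-u\|+\|\partial_uF(u)-I\|\le C\eta .
\end{equation}

Burkholder's inequality gives $\|\varphi_s-\bar\varphi_s\|\le C\delta$, and (\ref{gron}) again gives $\|r_s\|\le C(\eps+e^{-\lambda s/2})$. Hence
\begin{equation}\label{coef}
\|Z-\bar Z\|+\|B-\bar B\|+\|\partial_rg-\bar A\|\le C(\delta+e^{-\lambda s/2}).
\end{equation}
It follows that $\varphi_t-\bar\varphi_t$ differs from $\eps\int_0^t\bar Z(dw+ku\,ds)$ by at most $C(\eps^2t+\eps\delta\sqrt t+\eps)\le C\delta\eta$ in norm. Next let $d\bar r=\bar A\bar r\,ds+\eps\bar B(dw+ku\,ds)$, with $\bar r_0=0$. Since $|g-\bar Ar|\le C|r|(|r|+|\varphi-\bar\varphi|)$, inequality (\ref{gron}) applies to $y=r-\bar r$ on $[t/2,t]$, with $F^0=\bar Ay$ and $\|F^1\|+\|F^2\|\le C\eps\delta$. Thus $\|r_t-\bar r_t\|\le C\eps\delta$. This bounds the first term of (\ref{sob}).

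For the second term, write $\varphi'=\partial_u\varphi$, $r'=\partial_ur$ and $m=|\varphi'|+|r'|$. These vanish at time zero, and
\begin{align*}
d\varphi'&=\eps Zk\,ds+O(m)(\eps^2+\eps|k|)\,ds+O(\eps m)\,dw,\\
dr'&=(\partial_rg\,r'+\partial_\varphi g\,\varphi'+\eps Bk)\,ds+O(\eps m)\,ds+O(\eps m)\,dw .
\end{align*}
Let $m^*=\sup_{s\le t}\|m_s\|$, which is finite. The first equation gives $\sup\|\varphi'\|\le C\delta(1+m^*)$. The second and (\ref{gron}) give $\sup\|r'\|\le C(\sup\|\varphi'\|+\eps+\eps m^*)$. Since $\delta\to0$, it follows that $m^*\le C\delta$. Inserting this and (\ref{coef}) in the first equation yields $\|\varphi'_t-\eps\int_0^t\bar Zk\,ds\|\le C\delta\eta$.

On $[t/4,t]$, (\ref{diss}) gives $\|\partial_\varphi g\,\varphi'\|\le C\eps\delta$. By (\ref{gron}), $\|r'\|\le C\eps$ on $[t/2,t]$. A last application of (\ref{gron}) on $[t/2,t]$, to $y=r'-\partial_u\bar r$ with $F^0=\bar Ay$, gives $\|y_t\|\le C\eps\delta$. This proves (\ref{sob}).

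Let $S^*$ be the first component of $F(0)$, and let $(S,\rho)=\diag(1,V(\psi))^{1/2}C_0^{-1/2}\xi$. Then (c) follows from (\ref{sob}) and from $x=\gamma(\varphi)+T(\varphi)r+O(|r|^2)$.

\emph{Step 3: total variation.} The passage from (\ref{sob}) to total variation follows an idea found, for instance, in Alexandrova et al.\ (1999). Let $\phi$ be the density of $\xi$, and let $H\subset\R^d$ be a Borel set. The Cameron--Martin density of the shift is $\phi(\xi+u)/\phi(\xi)$. Therefore
$E\{1_H(F(0))\phi(\xi-u)\}=E\{1_H(F(u))\phi(\xi+u)\}$. Integration over $u$ gives
\[
P(F(0)\in H)=E\int1_H(F(u))\,\phi(\xi+u)\,du .
\]
Fix $L>1$ and restrict the integral to $|u|\le L$. By (\ref{sob}), replacing $\phi(\xi+u)$ by $\phi(F(u))|\det\partial_uF(u)|$ changes its expectation by $o(1)$. By (\ref{sob}) with $\nu>d$ and Sobolev's embedding, $\sup_{|u|\le L}|F(u)-\xi-u|\le1$ with probability tending to one. On this event, Brouwer's theorem shows that $F$ maps $\{|u|\le L\}$ onto a set containing the ball of centre $\xi$ and radius $L-1$. The area formula now gives
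\[
P(F(0)\in H)\ge P(\xi\in H)-P(|\xi-\xi'|>L-1)-o(1),
\]
uniformly in $H$, where $\xi'$ is an independent copy of $\xi$. Let $L\to\infty$. The total variation distance between the laws of $F(0)$ and $\xi$ thus tends to zero. Replacing $C_0$ by $\diag(1,V(\psi))$, then $V(\psi)$ by $V(\varphi)$, and restricting to $|\varphi-\psi|<\pi$ and $x\in\cN$, each cost $o(1)$ by Scheff\'e's lemma. A change of variables gives (b).
\end{proof}

Formula (\ref{repr}) describes a thin arc, of length about $\eps\sqrt t$ and thickness about $\eps$. The density $q_\theta$ follows this arc, whereas (\ref{qml}) replaces it by an ellipsoid. The effect of this replacement is computed next.

\subsection{Convergence}

Condition (S) is in force for the rest of Section 3. Define
\[
\psi_k=\Phi_0(z_{k-1})+\omega_0\Delta_k\ \ (\mathrm{mod}\ 2\pi),\qquad\sigma_k=\eps\sqrt{D\Delta_k},\qquad c_k=\sqrt{\tau_k/D},
\]
\[
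S_k=[\Phi_0(z_k)-\psi_k]/\sigma_k,\qquad\rho_k=R_0(z_k)/\eps,\qquad\Xi^\eps=(\psi_k,\tau_k,S_k,\rho_k)_{k\le n},
\]
where $D=D_0$. Let $W=(\gamma_0',\gamma_0''/2!,\dots,\gamma_0^{(d)}/d!)$, and let $\Pi_j$ consist of the last $d-j$ rows of $W^{-1}$. For $1\le j<d$, the matrix $\Pi_jT$ has full row rank, because $\Pi_j\gamma'=0$ and $(\gamma',T)$ is invertible. Put $N_j=(\Pi_jTVT^\intercal\Pi_j^\intercal)^{-1/2}\Pi_j$. The \emph{limit contrasts} are the following functions of $(v,u)\in\R\times\R^{p-1}$:
\begin{align}
\Lambda_j(v,u)&=\sum_{k=1}^n\Big\{K_j(S_k-c_kv)+|N_j(T\rho_k-\partial_\vartheta\gamma\,u)|^2\Big\},\qquad j<d,\label{Lj}\\
\Lambda_d(v,u)&=\sum_{k=1}^n\Big\{K_{d-1}(S_k-c_kv)+\big(h_d(S_k-c_kv)-a_ku\big)^2\Big\},\label{Ld}
\end{align}
where $a_k=(d!)^{-1/2}(D\tau_k)^{-d/2}\,\Pi_{d-1}\partial_\vartheta\gamma$. In the $k$-th term, all matrices are evaluated at $(\theta_0,\psi_k)$.

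\begin{lemma}\label{design}
\begin{itemize}
\item[(a)] $\Xi^\eps$ converges in law to a vector $\Xi$ of $n$ i.i.d.\ blocks $(\psi,\tau,S,\rho)$. In each block, $\psi$ is uniform, $S$ and $V(\psi)^{-1/2}\rho$ are standard normal, and these three variables and $\tau$ are independent.
\item[(b)] For almost every $(\psi_1,\dots,\psi_n)$, each $W(\psi_k)$ is invertible and the matrix with rows $\Pi_{d-1}\partial_\theta\gamma(\psi_k)$ has rank $p$. Moreover, there is $c>0$ such that
\begin{equation}\label{shape}
\max_k\dist(\gamma_0(\varphi_k),\Gamma_\theta)\ge c|\theta-\theta_0|
\end{equation}
for all $\theta\in\Theta$ and all $(\varphi_k)$ close to $(\psi_k)$.
\item[(c)] With probability tending to one, every real $y$ with $|y|\le\Delta\delta\ell^2$ and $\max_k|[y\tau_k]|\le\delta\ell^2$ satisfies $[y\tau_1]=y\tau_1$.
\end{itemize}
Parts (a) and (b) need only $n>p$, and remain true if each gap has its own exponent in $(0,2)$.
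\end{lemma}

\begin{proof}
(a) Given the past, $(\psi_k,\tau_k)$ has the stated limit by the Riemann--Lebesgue lemma, uniformly in $z_{k-1}$. Given also $\tau_k$, Theorem \ref{law}(b) identifies the limit of $(S_k,\rho_k)$. Induction on $k$ concludes.

(b) By (A4), the components of $\gamma'$ are linearly independent analytic functions. Their Wronskian therefore has finitely many zeros. By Cramer's rule and (A4), the $p$ components of $\det W\cdot\Pi_{d-1}\partial_\theta\gamma$ are also linearly independent and analytic. Their values at $n\ge p$ points thus have rank $p$ almost everywhere.

For $|e|=1$, the function $J(s,e,\varphi)=s^{-2}\dist^2(\gamma_0(\varphi),\Gamma_{\theta_0+se})$ extends analytically to $s=0$. There it is the squared length of the normal part of $\partial_\theta\gamma\,e$, which is not identically zero in $\varphi$. Since $\Theta$ is small, $J(s,e,\cdot)\not\equiv0$ whenever $\theta_0+se\in\Theta$. Consider the compact semianalytic set of points $(s,e,\varphi_1,\dots,\varphi_n)$ with $\theta_0+se\in\Theta$ and $J(s,e,\varphi_k)=0$ for all $k$. It has finite fibres over the $p$ variables $(s,e)$, so its dimension is at most $p<n$; compare Sontag (2002). Its projection on the variables $(\varphi_k)$ is compact and null. Off this projection, compactness gives (\ref{shape}).

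(c) Cover $\{1\le|y|\le\Delta\delta\ell^2\}$ by a net of mesh $\delta\ell^2$ with $O(\Delta)$ points. For each of them, $P(|[y\tau_k]|\le3\delta\ell^2)\le C\delta\ell^2$. The probability that some $y$ with $|y|\ge1$ meets the hypotheses is thus $O(\Delta(\delta\ell^2)^n)$. It tends to zero because $n(1-\kappa/2)>\kappa$. If $|y|<1$, then $|y\tau_1|<\pi$.
\end{proof}

In the next two proofs, Skorokhod's representation is used along a subsequence of an arbitrary sequence $\eps\to0$. Thus, almost surely, $\Xi^\eps\to\Xi$, the limit satisfies Lemma \ref{design}(b), and eventually all $z_k\in\cN$ and the event of Lemma \ref{design}(c) occurs. The data are functions of $\Xi^\eps$, so the arguments become deterministic. Constants may depend on $\Xi$. With $\varphi_k=\psi_k+\sigma_kS_k$, one has $z_k=\gamma_0(\varphi_k)+O(\eps)$.

\begin{theorem}\label{eff}
Let $P_\theta$ be the law of the gaps and observations. For fixed $(v,u)$ and $\theta=(\omega_0+\eps v/\sqrt\Delta,\ \vartheta_0+\eps u)$,
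\[
\ln\frac{dP_\theta}{dP_{\theta_0}}=-\tfrac12\{\Lambda_1(v,u)-\Lambda_1(0,0)\}+o_P(1).
\]
Moreover, $\big(\sqrt\Delta(\widetilde\omega-\omega_0)/\eps,\ (\widetilde\vartheta-\vartheta_0)/\eps\big)=\arg\min\Lambda_1+o_P(1)$. In particular, $\widetilde\vartheta-\vartheta_0=O_P(\eps)$ and
\[
\eps^{-1}\sqrt{t_n/D}\ (\widetilde\omega-\omega_0)\Rightarrow N(0,1).
\]
\end{theorem}

\begin{proof}
For bounded $(v,u)$, the phase residual in $\widetilde U(\theta)$ is $\sigma_k(S_k-c_kv)+O(\eps)$. Differentiating $R_\theta(\gamma_\theta)=0$ gives
\[
R_\theta(z_k)/\eps=\rho_k-\partial_xR\,\partial_\vartheta\gamma\,u+o(1).
\]
On the orbit, $\partial_xR$ and $\Pi_1$ both annihilate $\gamma'$, and $\partial_xR\,T=I$. Hence $\Pi_1=\Pi_1T\,\partial_xR$, and so $|N_1y|=|V^{-1/2}\partial_xR\,y|$ for all $y$. It follows that $\widetilde U(\theta)=\Lambda_1(v,u)+o(1)$ locally uniformly. The ratio of the prefactors of $q_\theta$ and $q_{\theta_0}$ tends to one. The first assertion therefore holds for the product of the densities $q_\theta$. By Theorem \ref{law}(b), this product differs from $P_\theta$ by $o(1)$ in total variation, so the assertion holds for $P_\theta$.

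Since $\widetilde U(\widetilde\theta)\le\widetilde U(\theta_0)=O(1)$, each $z_k$ is within $O(\eps)$ of $\Gamma_{\widetilde\theta}$. By (\ref{shape}), $\widetilde\theta-\theta_0=O(\eps)$. The phase terms then give $[(\widetilde\omega-\omega_0)\Delta\tau_k]=O(\delta)$, and Lemma \ref{design}(c) yields $\widetilde\omega-\omega_0=O(\eps/\sqrt\Delta)$. The rescaled estimator is thus bounded. By Lemma \ref{design}(b), the limit of $\Lambda_1$ is a strictly convex quadratic, and the second assertion follows. The minimizing $v$ is $\sum c_kS_k/\sum c_k^2$, and $\sum c_k^2=t_n/(D\Delta)$.
\end{proof}

The first assertion is local asymptotic mixed normality. The second says that $\widetilde\theta$ is asymptotically the maximum likelihood estimator of the limit experiment. It is therefore efficient in the sense of the convolution theorem (Jeganathan 1982). This holds for every $\kappa\in(0,2)$, with a fixed number of observations.

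The exact QML estimator behaves differently. Call $\kappa$ \emph{critical} if $\kappa=2-2/i$ for some $i\in\{2,\dots,d\}$. For noncritical $\kappa$, put
\begin{equation}\label{jb}
j=\min\Big\{d,\Big\lfloor\frac2{2-\kappa}\Big\rfloor\Big\},\qquad b=\begin{cases}\eps,&j<d,\\ \delta^d,&j=d.\end{cases}
\end{equation}

\begin{theorem}\label{conv}
Let $\kappa$ be noncritical, and put $\widehat v=\sqrt\Delta(\widehat\omega-\omega_0)/\eps$ and $\widehat u=(\widehat\vartheta-\vartheta_0)/b$. As $\eps\to0$, the vector $(\widehat v,\widehat u,\Xi^\eps)$ is tight. For each of its weak limit points $(v,u,\Xi)$, the pair $(v,u)$ almost surely minimizes the function $\Lambda_j$ built from $\Xi$. In particular:
\begin{itemize}
\item[(a)] If $\kappa<1$, then $\widehat\theta$ is asymptotically equivalent to $\widetilde\theta$, and hence efficient.
\item[(b)] If $j=d$ and $p\ge2$, then $|\widehat\vartheta-\vartheta_0|$ is of exact order $(\eps^2\Delta)^{d/2}$ in probability. Hence $|\widehat\vartheta-\vartheta_0|/\eps\to\infty$ in probability.
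\end{itemize}
\end{theorem}

\begin{proof}
Write $O(\eps^+)$ for a term that is $O(\eps^a)$ for some $a>0$. Such terms absorb powers of $\ell$. By (\ref{jb}), $\eps/\delta^j=O(\eps^+)$, and $\delta^{j+1}/\eps=O(\eps^+)$ if $j<d$. In both cases $b=\max(\eps,\delta^d)$ and $b/\delta=O(\eps^+)$. Let $\psi_k(\theta)=\Phi_\theta(z_{k-1})+\omega\Delta_k$.

\emph{Step 1: the contrast near $\theta_0$.} Let $\theta=(\omega_0+\eps v/\sqrt\Delta,\vartheta_0+bu)$ with $|v|+|u|\le\ell^{d+1}$. Then
\[
\psi_k(\theta)=\psi_k+\sigma_k(c_kv+O(\eps^+)).
\]
Introduce the affine map
\[
L_k(x)=\diag(\sigma_k,\dots,\sigma_k^j,\eps,\dots,\eps)^{-1}\,W(\psi_k)^{-1}(x-\gamma_0(\psi_k)).
\]
It does not depend on $\theta$. Applying it to the observation and to the model changes the $k$-th term of (\ref{qml}) only by a constant.

Let $x$ have the law of $x(t_k)$ given $z_{k-1}$ under $\theta$. Expand (\ref{repr}) to first order in $\theta$ and to order $d$ in the phase. This gives, in $L^2$,
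\[
x-\gamma_0(\psi_k)=W(\psi_k)\big((\sigma_kS')^i\big)_{i\le d}+\eps T\rho+b\,\partial_\vartheta\gamma\,u+b\,O(\eps^+),
\]
where $S'=S+c_kv+O(\eps^+)$ in every $L^\nu$. Within the same error, $(S,\rho)$ may be taken to have the law $N(0,\diag(1,V_0(\psi_k)))$. Therefore $L_k(x)=X+O(\eps^+)$ in $L^2$, where
\[
X=\begin{cases}\Big(\big((S+c_kv)^i\big)_{i\le j},\ \Pi_j(T\rho+\partial_\vartheta\gamma\,u)\Big),&j<d,\\[1mm]
\Big(\big((S+c_kv)^i\big)_{i<d},\ (S+c_kv)^d+\sqrt{d!}\,a_ku\Big),&j=d.\end{cases}
\]
The same expansion shows that $L_k(z_k)$ is within $O(\eps^+)$ of the value of $X$ at $(S,\rho)=(S_k,\rho_k)$ and $(v,u)=0$.

The vector $((s+c_kv)^i)_{i\le j}$ is a triangular affine image of $(h_i(s))_{i\le j}$. The diagonal entries are $\sqrt{i!}$ and the others are polynomials in $v$. The variables $h_i(S)$ are centred, orthonormal and independent of $\rho$. Thus $\det\operatorname{Var}X$ does not depend on $(v,u)$, and $(\operatorname{Var}X)^{-1}$ is bounded by a power of $\ell$. The errors $O(\eps^+)$ consequently change the contrast by $o(1)$.

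Under the inverse affine map, the observed vector $(S_k^i)_{i\le j}$ becomes $(h_i(S_k-c_kv))_{i\le j}$. The quadratic form in (\ref{qml}) therefore becomes the $k$-th term of (\ref{Lj}) or (\ref{Ld}). Uniformly for $|v|+|u|\le\ell^{d+1}$,
\begin{equation}\label{approx}
U(\theta)-U(\theta_0)=\Lambda_j(v,u)-\Lambda_j(0,0)+o(1).
\end{equation}
The same computation shows that $U(\theta_0)$ is bounded above.

\emph{Step 2: exclusion of distant minimizers.} The density $q_\theta$ is at most $C\eps^{-d}$ and has bounded support. By Theorem \ref{law}(b), for a small $c>0$ every slab of width $c\eps^d$ has transition probability at most $1/2$. Hence $\Sigma_k(\theta)\ge c'\eps^{2d}I$ for all $\theta\in\Theta$. Since $U(\widehat\theta)\le U(\theta_0)$, each quadratic form in $U(\widehat\theta)$ is $O(\ln(1/\eps))$.

Write $\widehat\psi_k=\psi_k(\widehat\theta)$, and let $x$ now have the transition law under $\widehat\theta$. By the Cauchy--Schwarz inequality, for every vector $e$ and small $\eps$,
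\begin{equation}\label{cs}
|e\cdot(z_k-\gamma_{\widehat\theta}(\widehat\psi_k))|\le\ell\,\big\|e\cdot(x-\gamma_{\widehat\theta}(\widehat\psi_k))\big\|_{L^2}.
\end{equation}
By (\ref{repr}), the norm on the right is $O(\delta|e|)$. So $z_k-\gamma_{\widehat\theta}(\widehat\psi_k)=O(\delta\ell)$, and (\ref{shape}) gives $\widehat\theta-\theta_0=O(\delta\ell)$. As $\gamma_0$ is an embedding, $[\varphi_k-\widehat\psi_k]=O(\delta\ell)$. It follows that $[(\widehat\omega-\omega_0)\Delta\tau_k]=O(\delta\ell)$. Lemma \ref{design}(c) then gives $\widehat v=O(\ell)$.

Next let $e_k$ be a unit vector orthogonal to the first $d-1$ derivatives of $\gamma_{\widehat\theta}$ at $\widehat\psi_k$. For $e=e_k$, the norm in (\ref{cs}) is $O(\delta^d+\eps)=O(b)$. Also $e_k\cdot(\gamma_{\widehat\theta}(\varphi_k)-\gamma_{\widehat\theta}(\widehat\psi_k))=O(\delta^d\ell^d)$. Hence
\[
e_k\cdot(\gamma_{\widehat\theta}(\varphi_k)-\gamma_0(\varphi_k))=O(b\ell^d).
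\]
The left side equals $e_k^\intercal\partial_\theta\gamma(\psi_k)(\widehat\theta-\theta_0)+o(|\widehat\theta-\theta_0|)$. Up to sign, $e_k^\intercal$ converges to the normalized row $\Pi_{d-1}$ at the limit of $\psi_k$. The rank statement of Lemma \ref{design}(b) yields $\widehat\theta-\theta_0=O(b\ell^d)$. Thus $\widehat\theta$ lies in the region where (\ref{approx}) holds.

\emph{Step 3: passage to the limit.} By (\ref{approx}), $\Lambda_j(\widehat v,\widehat u)\le\Lambda_j(v,u)+o(1)$ for every fixed $(v,u)$. Since $\Lambda_j\ge\sum(S_k-c_kv)^2$, the sequence $\widehat v$ is bounded. The rank statement then bounds $\widehat u$. The coefficients of the polynomial $\Lambda_j$ converge, so every limit point minimizes the limit polynomial. This proves the main assertion. Part (a) follows because $\Lambda_1$ has a unique minimizer.

For (b), it suffices to show that almost surely no minimizer of $\Lambda_d$ has $u=0$. At such a minimizer, the numbers $s_k=S_k-c_kv$ would satisfy
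\[
\sum_kc_kK_d'(s_k)=0,\qquad\sum_ka_{k1}h_d(s_k)=0,
\]
where $a_{k1}$ is the first entry of $a_k$. The first polynomial has leading form proportional to $\sum c_ks_k^{2d-1}$. Since $n\ge3$, this form is irreducible over $\mathbb C$, and so is the polynomial. The second polynomial is nonzero and has lower degree. Their common zeros thus have dimension at most $n-2$. Letting $v$ vary, $(S_k)$ would lie in a set of dimension at most $n-1$ that depends only on $(\psi_k,\tau_k)_k$. This has probability zero.
\end{proof}

The index $j$ counts the derivatives of the orbit that are visible above the noise. The $i$-th derivative displaces the arc by about $\delta^i$, and its thickness is about $\eps$. Each visible derivative adds a Hermite polynomial of the phase residual, which (\ref{qml}) treats as an independent Gaussian measurement. The function $1+K_j$ is the reciprocal of a Christoffel function, whose relation to the Mahalanobis distance is known from Pauwels \& Lasserre (2016). For $d=2$, $p=1$ and $\kappa>1$, the exact QML estimator asymptotically minimizes the sum of the \emph{fourth} powers of the standardized phase residuals.

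\subsection{Asymptotic properties}

The resulting loss of efficiency is measured by letting $n$ grow after $\eps\to0$. Define
\[
e_j=j^2(j+1)^2\Big/\sum_{i=1}^j2i\binom{2i}{i}\binom{j+1}{i+1}^2 .
\]

\begin{theorem}\label{stair}
Let $\kappa$ be noncritical and let $j$ be given by (\ref{jb}). Let $S\sim N(0,1)$. For every bounded continuous function $F$,
\[
\lim_{n\to\infty}\limsup_{\eps\to0}\Big|E\,F\big(\eps^{-1}\sqrt{t_n/D}\,(\widehat\omega-\omega_0)\big)-E\,F\big(S/\sqrt{e_j}\big)\Big|=0 .
\]
Thus the efficiency of the exact QML estimator of the frequency is $e_j$. The sequence $e_j$ is strictly decreasing, and $e_j=9^{-j+o(j)}$.
\end{theorem}

\begin{proof}
By Theorem \ref{conv}, it suffices to show that $\sqrt n\,v_n\Rightarrow N(0,1/(e_jEc_1^2))$ for any sequence $(v_n,u_n)$ of random minimizers of the limit contrasts.

The product formula for Hermite polynomials reads $h_m^2=\sum_{i=0}^m\binom miH_{2i}/i!$. Summing over $m$ gives
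\begin{equation}\label{K}
K_j=j+\sum_{i=1}^j\binom{j+1}{i+1}\frac{H_{2i}}{i!}.
\end{equation}
Recall that $H_m'=mH_{m-1}$, $EH_m(S)^2=m!$ and $EH_m(S+y)=y^m$. From (\ref{K}),
\[
EK_j'(S)=0,\qquad EK_j''(S)=j(j+1),\qquad EK_j'(S)^2=j^2(j+1)^2/e_j .
\]
The coefficients of the polynomial $M_n(v)=n^{-1}\sum_kK_j(S_k-c_kv)$ converge to those of
\[
M(v)=j+\sum_{i=1}^j\binom{j+1}{i+1}\frac{Ec_1^{2i}}{i!}\,v^{2i}.
\]
If $j<d$, then $v_n$ minimizes $M_n$, and so $v_n\to0$ in probability. The equation $M_n'(v_n)=0$ gives
\begin{equation}\label{lin}
\sqrt n\,v_n=\frac{n^{-1/2}\sum_kc_kK_j'(S_k)}{j(j+1)Ec_1^2}+o_P(1),
\end{equation}
and the central limit theorem applies.

Let $j=d$. Minimizing over $u$ first shows that $v_n$ minimizes
\[
M_n^*(v)=M_n(v)-n^{-1}|\mathcal P\,\mathbf h(v)|^2 .
\]
Here $\mathbf h(v)=(h_d(S_k-c_kv))_{k\le n}$, and $\mathcal P$ is the orthogonal projection on the column space of the matrix with rows $a_k$. Since $M_n^*(v)\ge n^{-1}\sum(S_k-c_kv)^2$ and $M_n^*(0)=O_P(1)$, the sequence $v_n$ is tight.

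Write $\mathbf h(v)=\sum_{i=0}^d\zeta_iv^i$. The $k$-th entry of $\zeta_i$ is a constant times $c_k^ih_{d-i}(S_k)$. Given $(\psi_k,\tau_k)_k$, the projection $\mathcal P$ is fixed and has rank less than $p$. For $i<d$ the entries of $\zeta_i$ are then independent and centred, with bounded variances. Hence $|\mathcal P\zeta_i|=O_P(1)$ for $i<d$, while $|\mathcal P\zeta_d|\le|\zeta_d|=O(\sqrt n)$.

It follows that the coefficients of $M_n^*-M_n$ of degree below $2d$ are $o_P(1)$. The coefficient of degree one is $O_P(1/n)$, because $d\ge2$. The coefficient of $v^{2d}$ in $M_n^*$ is $(|\zeta_d|^2-|\mathcal P\zeta_d|^2)/n$, which is bounded and nonnegative. So $v_n\to0$ in probability, and the first order condition again gives (\ref{lin}).

Finally,
\[
\frac1{e_j}=\sum_{i=1}^j\frac2{i(i+1)^2}\binom{2i}i\binom{j-1}{i-1}^2,
\]
which is strictly increasing in $j$. Up to factors polynomial in $j$, this sum equals $\big(\sum_i2^i\binom{j-1}{i-1}\big)^2=4\cdot9^{j-1}$.
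\end{proof}

\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\kappa$ & $(0,1)$ & $(1,4/3)$ & $(4/3,3/2)$ & $(3/2,8/5)$\\ \hline
$d=2$ & $1$ & $3/5$ & $3/5$ & $3/5$\\
$d=3$ & $1$ & $3/5$ & $2/9$ & $2/9$\\
$d\ge4$ & $1$ & $3/5$ & $2/9$ & $10/159$\\ \hline
\end{tabular}

\smallskip
{\small Table I. Efficiency of the exact QML estimator of the frequency, for gaps of order $\eps^{-\kappa}$.}
\end{center}

The entries do not depend on the drift, the noise, the number of shape parameters or the law of $\tau_k$. The loss begins when the phase is uncertain by only $\sqrt\eps$ radians, long before the oscillator forgets its phase. Since the moments in (\ref{qml}) are exact, computing them more accurately cannot remove it.

\section{Estimator based on optimally spaced observations}

Theorem \ref{eff} shows that longer gaps improve the estimate of the frequency, provided the completed cycles can still be counted. With a given number of observations these two requirements compete. The next theorem gives the best compromise. Condition (S) is no longer assumed. A \emph{sequential design} chooses each gap from the earlier data, possibly with independent randomization.

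\begin{theorem}\label{best}
Let $n>p$ be fixed.
\begin{itemize}
\item[(a)] For each $y>2^{-n}$, there are random gaps in $[\ell,\eps^{-2}]$, chosen in advance, and an estimator $\bar\omega$ such that $P_{\theta_0}(|\bar\omega-\omega_0|\le\eps^{2-y})\to1$ for every interior point $\theta_0$ of $\Theta$.
\item[(b)] Let $0<y<2^{-n}$ and $\kappa'>0$. For all sequential designs with gaps in $[\ell,\eps^{-\kappa'}]$ and all estimators $\bar\omega$, even if $\vartheta_0$ is known,
\[
\int_{\{\omega:(\omega,\vartheta_0)\in\Theta\}}P_{(\omega,\vartheta_0)}\big(|\bar\omega-\omega|\le\eps^{2-y}\big)\,d\omega\to0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) The phases are unwrapped successively, as in the phase estimation of Kitaev (1995). Choose $\varrho\in(1/2,1)$ with $\varrho^n<y$, and take $\Delta_k=\eps^{-2+2\varrho^k}\tau_k$. Let $\bar\theta$ minimize $\max_k\dist(z_k,\Gamma_\theta)$. By Lemma \ref{design}(a) and (b), $\bar\theta-\theta_0=O_P(\eps)$. Starting from the first component $\bar\omega^{(0)}$ of $\bar\theta$, define
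\[
\bar\omega^{(k)}=\bar\omega^{(k-1)}+\big[\Phi_{\bar\theta}(z_k)-\Phi_{\bar\theta}(z_{k-1})-\bar\omega^{(k-1)}\Delta_k\big]/\Delta_k .
\]
Suppose that $\bar\omega^{(k-1)}-\omega_0=O_P(\eps^{2-\varrho^{k-1}})$, which is true for $k=1$. Modulo $2\pi$, the bracket equals $(\omega_0-\bar\omega^{(k-1)})\Delta_k+O_P(\eps^{\varrho^k})$. This tends to zero because $2\varrho>1$. The equality therefore holds in $\R$ with probability tending to one, and $\bar\omega^{(k)}-\omega_0=O_P(\eps^{2-\varrho^k})$. Take $\bar\omega=\bar\omega^{(n)}$.

(b) Choose $a>0$ so small that the numbers $y_i=2^i(y+2a)$, $0\le i\le n$, are less than one. Define $s_k\ge a$ by $\eps^{s_k}=\min(\eps\sqrt{\Delta_k},\eps^a)$, and consider the events
\[
\mathcal B_i=\Big\{\sum_{k:\,s_k<y_i}s_k\le y_i-y_0\Big\},\qquad0\le i\le n .
\]
At least one of them occurs. Indeed, let $i$ be the least index such that at most $i$ of the $s_k$ are below $y_i$. For each $m<i$, the $(m+1)$-th smallest $s_k$ is below $y_m$. The sum in $\mathcal B_i$ is then at most $y_0+\dots+y_{i-1}=y_i-y_0$. So it suffices to prove (b) with the event intersected with a fixed $\mathcal B_i$.

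Divide the range of $\omega$ into intervals of length between $\eps^{2-y_i+a}$ and twice that number. This length is $o(\eps)$. Fix such an interval $I$. Let $\theta=(\omega,\vartheta_0)$ with $\omega\in I$, and let $\theta_I$ correspond to the midpoint. By the formula for $q$ and Scheff\'e's lemma,
\begin{equation}\label{cont}
\int|q_\theta(t,\psi;x)-q_{\theta_I}(t,\psi';x)|\,dx\to0\quad\text{if }\psi-\psi'=o(\eps\sqrt t),
\end{equation}
uniformly for $\ell\le t\le\eps^{2a-2}$.

Call the $k$-th gap \emph{short} if $s_k\ge y_i$. The predicted phases under $\theta$ and $\theta_I$ then differ by $O(|I|\Delta_k)=O(\eps^a\cdot\eps\sqrt{\Delta_k})$. By Theorem \ref{law}(b) and (\ref{cont}), the transition law under $\theta$ is within $o(1)$ of that under $\theta_I$ in total variation.

For the other gaps, let $\nu_I$ be the law under which $\Phi_{\theta_I}$ is uniform and $R_{\theta_I}$ is conditionally $N(0,\eps^2V_{\theta_I}(\Phi_{\theta_I}))$, restricted to $\cN$. Then $q_{\theta_I}(t,\psi;x)dx\le C(\eps\sqrt t)^{-1}\nu_I(dx)$ for all $\psi$. Put $t=\Delta_k$ if $\Delta_k\le\eps^{2a-2}$, and $t=\eps^{2a-2}/2$ otherwise. By the Markov property, Theorem \ref{law} and (\ref{cont}), the transition law is within $o(1)$ of a mixture over $\psi$ of the densities $q_{\theta_I}(t,\psi;\cdot)$. This mixture is at most $C\eps^{-s_k}\nu_I$.

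Let $P_I$ be the subprobability law obtained by running the design with the transition law under $\theta_I$ for short gaps, and with $\nu_I$ for the others. It does not depend on $\omega\in I$. Multiplying the $n$ bounds gives, uniformly in $I$, $\omega\in I$ and the event $\mathcal E$,
\[
P_\theta(\mathcal E\cap\mathcal B_i)\le C\eps^{-(y_i-y_0)}P_I(\mathcal E)+o(1).
\]
Take $\mathcal E=\{|\bar\omega-\omega|\le\eps^{2-y}\}$. The average of $P_I(\mathcal E)$ over $\omega\in I$ is at most $2\eps^{2-y}/|I|\le2\eps^{y_i-y-a}$. The average of the left side is therefore at most $C\eps^a+o(1)$. Summing over the intervals completes the proof.
\end{proof}

Each additional observation thus halves the distance between the exponent of accuracy and its limit $2$. Choosing the times adaptively does not improve the exponent. For a model with one parameter, three well placed observations give an error of order $\eps^{15/8+o(1)}$.

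\section{Test equations}

The first two equations are the nonlinear examples of Jimenez (2012), with noise intensity $\eps$ and unknown parameter $\alpha$.

\textbf{Example 1.} Van der Pol oscillator with random frequency, $\alpha>0$:
\[
dx_1=x_2\,dt,\qquad dx_2=\big((1-x_1^2)x_2-\alpha x_1\big)dt+\eps x_1\,dw .
\]
A change of time scale turns the deterministic equation into van der Pol's equation with damping parameter $\alpha^{-1/2}$. Its cycle is classically known to be unique, stable and hyperbolic. This gives (A1).

If (A2) failed, a nonzero solution $(\pi_1,\pi_2)$ of the adjoint variational equation would satisfy $x_1\pi_2\equiv0$. Then $\pi_2\equiv0$, and the equation $\dot\pi_2=-\pi_1-(1-x_1^2)\pi_2$ gives $\pi_1\equiv0$, a contradiction.

For (A3), put $F(x_1)=x_1^3/3-x_1$ and $\mathcal H=1+\alpha x_1^2+(x_2+F(x_1))^2$. The generator $\mathcal L$ satisfies
\[
\mathcal L\mathcal H^m\le m\mathcal H^{m-1}\big(-2\alpha x_1F(x_1)+(2m-1)\eps^2x_1^2\big)\le C_m\mathcal H^{m-1}.
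\]
Hence there is no explosion, and $E\mathcal H^m\le C(1+t)^m$. Also $|x|^4\le C\mathcal H^6$.

The function $\omega(\alpha)$ is analytic, and it is not constant because $\omega/\sqrt\alpha\to1$ as $\alpha\to\infty$. So $d\omega/d\alpha\ne0$ outside a discrete set. Suppose that $\partial_\alpha\gamma=m(\varphi)\gamma'$ for a periodic function $m$. Differentiating $\omega\gamma_1'=\gamma_2$ in $\alpha$ gives $d\omega/d\alpha+\omega m'=0$, which forces $d\omega/d\alpha=0$. Thus (A4) holds for all $\alpha>0$ outside a discrete set. For these values, the efficiency of the exact QML estimator of $\alpha$ is $1$ for $\kappa<1$ and $3/5$ for $1<\kappa<2$.

\textbf{Example 2.} Van der Pol oscillator with random input:
\[
dx_1=x_2\,dt,\qquad dx_2=\big((1-x_1^2)x_2-x_1+\alpha\big)dt+\eps\,dw .
\]
The same arguments apply with $\mathcal H=1+(x_1-\alpha)^2+(x_2+F(x_1))^2$. The conclusions of Example 1 hold at every $\alpha$ for which there is a stable hyperbolic cycle with $d\omega/d\alpha\ne0$.

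\textbf{Example 3.} An oscillator in any dimension. With $\zeta=y_1+\mathrm iy_2$, let $f_*$ be the vector field
\[
\dot\zeta=(1+\mathrm i-|\zeta|^2)\zeta,\qquad\dot y_m=-y_m+\operatorname{Re}\zeta^{m-1},\quad3\le m\le d .
\]
For $p\le d$ and $\theta_1$ near $1$, take $f(x;\theta)=\theta_1f_*(x-(\theta,0))$ and $G=I$. Conditions (A1)--(A3) follow from the triangular structure and the nondegenerate noise. The components of $\gamma'$ are linearly independent trigonometric polynomials, and $\omega=\theta_1$. The vector $\partial_\theta\gamma\,e$ is constant and nonzero. The determinant in (A4) is therefore a nonzero multiple of the Wronskian of $d-1$ linearly independent analytic functions, and (A4) holds. Hence every value $e_j$ occurs, and so does the loss of rate in Theorem \ref{conv}(b).

\section{Conclusions}

For weakly perturbed limit cycles satisfying (A1)--(A4), estimation from a few distant observations has an explicit asymptotic solution. Under (S), the phase--amplitude estimator is efficient for every $\kappa\in(0,2)$. The exact QML estimator is efficient for $\kappa<1$. For noncritical $\kappa>1$, its efficiency for the frequency is a universal constant no larger than $3/5$, and on the last step it estimates shape parameters at a suboptimal rate. Among the designs of Theorem \ref{best}, the best exponent of accuracy for the frequency is $2-2^{-n}$.

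The constants $e_j$ refer to the iterated limit $\eps\to0$, $n\to\infty$. Critical exponents, equally spaced observations and an unknown noise intensity have not been treated. The staircase concerns the Gaussian contrast (\ref{qml}), and no claim is made for other estimating functions built from the same moments. Nor is it claimed for contrasts linearized around the deterministic path. The order-1 Local Linear recursion in Section 4 of Jimenez (2012) is of this last type: its mean does not involve the diffusion coefficient, and tends to the solution of $\dot x=f(x;\theta)$ as the step size decreases.

\bigskip
\noindent\textbf{References}
\medskip

\textbf{Alexandrova D.E., Bogachev V.I. and Pilipenko A.Yu.} (1999) On the convergence of induced measures in variation. Sb. Math., 190, 1229--1245.

\textbf{Boland R.P., Galla T. and McKane A.J.} (2008) How limit cycles and quasi-cycles are related in systems with intrinsic noise. J. Stat. Mech., P09001. arXiv:0805.1607.

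\textbf{Bollerslev T. and Wooldridge J.M.} (1992) Quasi-maximum likelihood estimation and inference in dynamic models with time-varying covariances. Econometric Rev., 11, 143--172.

\textbf{Fearnhead P., Giagos V. and Sherlock C.} (2014) Inference for reaction networks using the linear noise approximation. Biometrics, 70, 457--466. arXiv:1205.6920.

\textbf{Giacomin G., Poquet C. and Shapira A.} (2018) Small noise and long time phase diffusion in stochastic limit cycle oscillators. J. Differential Equations, 264, 1019--1049. arXiv:1512.04436.

\textbf{Guckenheimer J.} (1975) Isochrons and phaseless sets. J. Math. Biol., 1, 259--273.

\textbf{Guy R., Lar\'edo C. and Vergu E.} (2014) Parametric inference for discretely observed multidimensional diffusions with small diffusion coefficient. Stochastic Process. Appl., 124, 51--80.

\textbf{Hirsch M.W., Pugh C.C. and Shub M.} (1977) Invariant Manifolds. Lecture Notes in Math. 583, Springer.

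\textbf{H\"o\"ok L.J. and Lindstr\"om E.} (2016) Efficient computation of the quasi likelihood function for discretely observed diffusion processes. Comput. Statist. Data Anal., 103, 426--437. arXiv:1509.07751.

\textbf{Jeganathan P.} (1982) On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. Sankhy\=a A, 44, 173--212.

\textbf{Jimenez J.C.} (2012) Approximate discrete-time schemes for the estimation of diffusion processes from complete observations. arXiv:1212.1788.

\textbf{Kessler M.} (1997) Estimation of an ergodic diffusion from discrete observations. Scand. J. Statist., 24, 211--229.

\textbf{Kitaev A.Yu.} (1995) Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

\textbf{Kunita H.} (1990) Stochastic Flows and Stochastic Differential Equations. Cambridge University Press.

\textbf{Minas G. and Rand D.A.} (2017) Long-time analytic approximation of large stochastic oscillators: simulation, analysis and inference. PLoS Comput. Biol., 13, e1005676.

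\textbf{Pauwels E. and Lasserre J.B.} (2016) Sorting out typicality with the inverse moment matrix SOS polynomial. Adv. Neural Inf. Process. Syst., 29.

\textbf{Shapiro H.S. and Silverman R.A.} (1960) Alias-free sampling of random noise. J. Soc. Indust. Appl. Math., 8, 225--248.

\textbf{Shoji I. and Ozaki T.} (1998) A statistical method of estimation and simulation for systems of stochastic differential equations. Biometrika, 85, 240--243.

\textbf{Sontag E.D.} (2002) For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci., 12, 553--583.

\textbf{S{\o}rensen M. and Uchida M.} (2003) Small-diffusion asymptotics for discretely sampled stochastic differential equations. Bernoulli, 9, 1051--1069.

\end{document}
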